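# A SHORT PROOF OF WEAK CONVERGENCE FOR EMPIRICAL MEASURES OF BOXES IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Take independent observations from an arbitrary Borel probability measure on $R^k$, and evaluate the centered, normalized empirical measure on the coordinate boxes with a corner at the origin. Dudley [5, Theorem 2], extending Donsker [4], showed that the resulting random functions converge weakly, for the supremum norm, to a Gaussian process. Their laws need not be Borel measures, so the assertion concerns the upper and lower integrals of bounded functionals which are continuous almost everywhere for the limit law.

This paper gives a short proof of that theorem in its full generality. The idea is to cut space, in each coordinate direction, into $m$ slabs of measure at most $1/m$. Once the observations have been given random signs, a reflection shows that the largest fluctuation inside a slab is comparable to the fluctuation of the whole slab. For large samples its fourth moment is therefore $O(m^{-2})$, and there are only $km$ slabs. Thus a single grid approximates the process uniformly, and the central limit theorem in finite dimensions finishes the proof. The same estimate constructs the limit law.

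The proof in [5] uses a compactness theory for nonseparable spaces, an induction on $k$ starting from estimates of Prokhorov, a reduction to continuous marginals, and an earlier theorem on Gaussian sample functions. Bickel and Wichura [1] and Neuhaus [10] work with tightness criteria in a multiparameter Skorokhod space. The usual proof today goes through the general theory begun in [6]; see van der Vaart and Wellner [13, Theorems 2.5.2 and 2.5.6]. Written out, it needs an exponential inequality, a bound on covering or bracketing numbers, a chaining argument, and a criterion for asymptotic tightness. Marckert [9] has a simple proof for $k=1$, which assumes the invariance principle for random walks. None of these tools is needed below, and atoms require no separate argument. Beyond basic measure-theoretic probability, only the finite-dimensional central limit theorem is assumed.

The individual devices are classical, and what is offered here is their combination. Lemma 1 is P. Lévy's inequality for symmetric vector-valued summands [8, Proposition 2.3], and (4) is the standard symmetrization inequality [13, Lemma 2.3.1]. Both are proved in a few lines below. Proposition 1 is a variant of Billingsley's approximation theorem [2, Theorem 4.2]. For grid approximation in the supremum norm see Pollard [11, Chapter V], and for obtaining the limit from the approximations see Dehling, Durieu and Volný [3].

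The closest earlier arguments known to me are those of Wichura [14] and Einmahl [7]. Wichura extends maximal inequalities to multidimensional arrays of independent variables and deduces weak convergence of their partial sums. Einmahl bounds the oscillation of the empirical process by applying a local exponential inequality to thin rectangles [7, Inequalities 2.5 and 5.3]; see also the appendix of Segers [12]. The wish for independent values on disjoint sets goes back at least to LeCam, who, as reported in [5, §1], obtained them from a Poisson sample size. Here the random signs serve that purpose.

Section 2 contains the one abstract fact we need. The theorem is stated in §3, the estimate is proved in §4, and §5 puts them together.

## 2. Weak*-convergence by approximation

For a probability measure $\beta$ and a bounded real function $F$, let $\int^* F\,d\beta$ be the infimum of $\int g\,d\beta$ over all $\beta$-measurable $g\ge F$, and let $\int_* F\,d\beta=-\int^*(-F)\,d\beta$. The lower integral never exceeds the upper one.

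**PROPOSITION 1.** *Let $(S,\rho)$ be a metric space, $\beta$ a Borel probability measure on $S$, and $\beta_n$ probability measures on arbitrary σ-fields in $S$. Let $\pi_m$ be maps of $S$ into itself such that*

$$\lim_m\,\limsup_n\int\rho(x,\pi_m x)\,d\beta_n(x)=0, \tag{a}$$

$$\lim_m\,\lim_n\int H(\pi_m x)\,d\beta_n(x)=\int H\,d\beta\quad\text{for all bounded Lipschitz }H, \tag{b}$$

*the integrands on the left being $\beta_n$-measurable. If $F$ is bounded and is continuous at $\beta$-almost every point, then $\int^*F\,d\beta_n$ and $\int_*F\,d\beta_n$ both tend to $\int F\,d\beta$.*

*Proof.* For $r=1,2,\dots$, form the familiar Lipschitz envelope

$$F_r(x)=\sup_{y\in S}\,[F(y)-r\rho(x,y)].$$

Then $F\le F_r\le\sup F$, and $F_r$ has Lipschitz constant at most $r$. Only points $y$ with $\rho(x,y)\le 2\sup|F|/r$ affect the supremum, so $F_r(x)\to F(x)$ wherever $F$ is continuous. Hence $F$ is measurable for the completion of $\beta$, and $\int F_r\,d\beta\to\int F\,d\beta$. Now

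$$F(x)\le F_r(\pi_m x)+r\rho(x,\pi_m x),$$

and the right side is $\beta_n$-measurable. Integrate it, and let $n$, then $m$, then $r$ tend to infinity. This gives $\limsup_n\int^*F\,d\beta_n\le\int F\,d\beta$. The same inequality for $-F$ completes the proof.

## 3. Empirical measures of boxes

Our notation is essentially that of [5]. Fix $k\ge1$ and any Borel probability measure $\mu$ on $R^k$. Let $X_1,X_2,\dots$ be independent with law $\mu$, and put

$$\mu^n=n^{-1/2}\sum_{i=1}^n(\delta_{X_i}-\mu).$$

For real $v$, let $I(v)=[0,v)$ if $v\ge0$ and $I(v)=[v,0)$ if $v<0$. For $t\in R^k$ set

$$B_t=I(t_1)\times\dots\times I(t_k),\qquad V_n(t)=\mu^n(B_t).$$

Write $J$ for the Banach space, under the supremum norm $\|\cdot\|$, of bounded real functions on $R^k$ which are continuous from below: $f(s)\to f(t)$ when $s_j\uparrow t_j$ for all $j$. The norm of $f\in J$ is the supremum of $|f|$ over the rational points. By dominated convergence, $t\mapsto\nu(B_t)$ belongs to $J$ for every finite signed measure $\nu$. Thus $V_n\in J$, and all the suprema over $t$ occurring below are measurable.

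The law $\alpha_n$ of $V_n$ is defined on those subsets of $J$ whose inverse images in the sample space $(R^k)^n$ are measurable. So a function $g$ on $J$ is $\alpha_n$-measurable exactly when $g(V_n)$ is a measurable function of $X_1,\dots,X_n$.

Let $G(t)$, $t\in R^k$, be jointly Gaussian with mean zero and the covariance of $V_1$:

$$E\,G(s)G(t)=\mu(B_s\cap B_t)-\mu(B_s)\mu(B_t).$$

We assume nothing about the sample functions of $G$. By the central limit theorem, the finite-dimensional distributions of $V_n$ converge to those of $G$.

**THEOREM 1.** *There is exactly one Borel probability measure $\alpha$ on $J$ which is carried by a separable closed subspace and has the finite-dimensional distributions of $G$. For every bounded real function $F$ on $J$ which is continuous at $\alpha$-almost every point,*

$$\lim_{n\to\infty}\int_*F\,d\alpha_n=\lim_{n\to\infty}\int^*F\,d\alpha_n=\int F\,d\alpha.$$

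By the uniqueness, $\alpha$ is the measure so named in [5], and the second assertion is Theorem 2 of that paper. For continuous $F$ it says that $\alpha_n\to\alpha$ (weak\*). The proof is given in §5. Theorem 3 of [5] follows at once:

**COROLLARY.** *Let $F$ be a real function on $J$, possibly unbounded, which is continuous $\alpha$-almost everywhere, and let $\alpha(F=b)=0$. Then the inner and outer $\alpha_n$-measures of $\{F<b\}$ both tend to $\alpha(F<b)$.*

*Proof.* The indicator of $\{F<b\}$ is continuous at each point where $F$ is continuous and different from $b$. Apply Theorem 1 to it.

## 4. Approximation by step functions

Let $m\ge2$ be an integer. For each coordinate $j$ put $a_{0j}=-\infty$, $a_{mj}=+\infty$, and

$$a_{ij}=\min\{a:\mu(x_j\le a)\ge i/m\},\qquad 0<i<m.$$

Since $\mu(x_j<a_{ij})\le i/m\le\mu(x_j\le a_{ij})$, each of the $km$ open *slabs*

$$D_{ij}=\{x:a_{i-1,j}<x_j<a_{ij}\},\qquad 1\le i\le m,\quad 1\le j\le k,$$

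has measure at most $1/m$. Some of them may be empty.

For each $j$, the nonempty sets among $(a_{i-1,j},a_{ij}]\cap R$ partition the line; call them *cells*. Choose a point in each cell, and let $p_m(t)$ be obtained from $t$ by replacing every coordinate by the chosen point of its cell. For any real function $f$ on $R^k$ let

$$\pi_mf=f\circ p_m.$$

The cells are open on the left, so these step functions form a finite-dimensional subspace $J_m$ of $J$.

If $u\le v$, then $I(u)$ and $I(v)$ agree outside $[u,v)$. If moreover $u$ and $v$ lie in the cell $(a_{i-1,j},a_{ij}]$, then $[u,v)$ lies in the *open* interval $(a_{i-1,j},a_{ij})$. This is why atoms do no harm. Changing one coordinate at a time, we conclude:

$$\text{$B_t$ can be changed into $B_{p_m(t)}$ in $k$ steps, each replacing}\atop\text{a box $B_s$ by a box $B_{s'}$ which agrees with it outside one slab.} \tag{1}$$

**THEOREM 2.** *For every Borel probability measure $\mu$ on $R^k$, and all $n\ge1$ and $m\ge2$,*

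$$E\,\|V_n-\pi_mV_n\|^4\le 4^{k+4}k^5\left(\frac3m+\frac1n\right).$$

We need two lemmas. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent signs, each equal to $\pm1$ with probability $\frac12$, and independent of all other variables.

**LEMMA 1.** *Fix points $z_1,\dots,z_n$, not necessarily distinct, and let $\sigma=\sum\varepsilon_i\delta_{z_i}$. Let $\mathcal A$ and $\mathcal C$ be nonempty classes of sets, with $\mathcal C$ linearly ordered by inclusion. Then for $u\ge0$,*

$$\Pr\Big(\max_{A\in\mathcal A,\ C\in\mathcal C}|\sigma(A\cap C)|>u\Big)\le2\Pr\Big(\max_{A\in\mathcal A}|\sigma(A)|>u\Big).$$

*Proof.* Only intersections with $\{z_1,\dots,z_n\}$ matter, so we may suppose that $\mathcal C$ consists of $C_1\subset\dots\subset C_r$. Let $\Omega_l$ be the event that $l$ is the first index with $\max_A|\sigma(A\cap C_l)|>u$. It depends only on the signs of the points in $C_l$. Reversing all the other signs therefore preserves both $\Omega_l$ and the probability measure. The reversal turns $\sigma$ into a signed measure $\sigma'$ with

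$$\sigma(A)+\sigma'(A)=2\sigma(A\cap C_l).$$

On $\Omega_l$, then, at least one of $\max_A|\sigma(A)|$ and $\max_A|\sigma'(A)|$ exceeds $u$. Hence

$$\Pr(\Omega_l)\le2\Pr\big(\Omega_l\cap\{\max\nolimits_A|\sigma(A)|>u\}\big).$$

The $\Omega_l$ are disjoint, and summing over $l$ proves the lemma.

**LEMMA 2.** *For a Borel set $D\subset R^k$, let $M(D)=\sup_t|\mu^n(D\cap B_t)|$. Then*

$$E\,M(D)^4\le4^{k+2}\big(3\mu(D)^2+\mu(D)/n\big).$$

*Proof.* First let $\sigma$ be as in Lemma 1. For each $j$, the sets $\{x:x_j\in I(v)\}$ form two classes linearly ordered by inclusion, one for $v\ge0$ and one for $v<0$. Start from $\mathcal A=\{D\}$, and intersect with these sets for $j=1,\dots,k$ in turn. By Lemma 1, each coordinate costs a factor of at most $2+2$, so

$$\Pr\big(\sup\nolimits_t|\sigma(D\cap B_t)|>u\big)\le4^k\Pr\big(|\sigma(D)|>u\big). \tag{2}$$

Here $\sigma(D)$ is a sum of $N$ independent signs, where $N$ is the number of indices $i$ with $z_i\in D$. Integrating (2) against $4u^3\,du$ gives

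$$E\sup\nolimits_t|\sigma(D\cap B_t)|^4\le4^kE\,\sigma(D)^4=4^k\big(3N(N-1)+N\big). \tag{3}$$

Now let $Y_1,\dots,Y_n$ be an independent copy of $X_1,\dots,X_n$. Then

$$
\begin{aligned}
n^2E\,M(D)^4&\le E\sup_t\Big|\sum_i(\delta_{X_i}-\delta_{Y_i})(D\cap B_t)\Big|^4\\
&=E\sup_t\Big|\sum_i\varepsilon_i(\delta_{X_i}-\delta_{Y_i})(D\cap B_t)\Big|^4\\
&\le16\,E\sup_t\Big|\sum_i\varepsilon_i\delta_{X_i}(D\cap B_t)\Big|^4.
\end{aligned}\tag{4}
$$

The first line is Jensen's inequality for integration over the $Y_i$. The second holds because exchanging $X_i$ with $Y_i$, for any set of indices, preserves the joint law. The third uses $|a-b|^4\le8a^4+8b^4$.

Apply (3) conditionally on the sample, with $z_i=X_i$. The number $N$ is now binomial, with $EN=n\mu(D)$ and $EN(N-1)\le n^2\mu(D)^2$. The lemma follows.

*Proof of Theorem 2.* If $B_s$ and $B_{s'}$ agree outside $D$, then

$$|V_n(s)-V_n(s')|=|\mu^n(D\cap B_s)-\mu^n(D\cap B_{s'})|\le2M(D).$$

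So (1) gives $\|V_n-\pi_mV_n\|\le2k\max_{i,j}M(D_{ij})$. By Lemma 2,

$$E\,\|V_n-\pi_mV_n\|^4\le(2k)^4\sum_{i,j}E\,M(D_{ij})^4\le(2k)^4\cdot km\cdot4^{k+2}\left(\frac3{m^2}+\frac1{mn}\right),$$

which is the stated bound, Q.E.D.

## 5. Proof of Theorem 1

By Theorem 2 and Hölder's inequality there is a constant $c$, depending only on $k$, such that

$$\limsup_n E\,\|V_n-\pi_mV_n\|\le c\,m^{-1/4}. \tag{5}$$

We first construct $\alpha$. Let $Z_m=\pi_mG$, a random vector in $J_m$. By the central limit theorem, $(\pi_mV_n,\pi_{2m}V_n)$ converges in law to $(Z_m,Z_{2m})$ in the finite-dimensional space $J_m\times J_{2m}$. Fatou's lemma for convergence in law, with (5), yields

$$E\,\|Z_m-Z_{2m}\|\le\liminf_n E\,\|\pi_mV_n-\pi_{2m}V_n\|\le2c\,m^{-1/4}.$$

From now on let $m$ run through $2,4,8,\dots$. These bounds then have a finite sum, so $Z_m$ converges almost surely in norm. The limit $Z$ is a Borel random element of the closed span of the $J_m$, which is separable. For each $t$, (1) gives

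$$E\,\big(Z_m(t)-G(t)\big)^2\le\mu\big(B_{p_m(t)}\,\triangle\,B_t\big)\le k/m,$$

so $Z(t)=G(t)$ almost surely. Thus the law $\alpha$ of $Z$ has the required properties.

Any two measures with these properties are carried by a common separable closed subspace. There the balls generate the Borel σ-field, and hence so do the evaluations at rational points. The two measures therefore coincide.

Finally, apply Proposition 1 with $S=J$, $\beta_n=\alpha_n$ and $\beta=\alpha$. The norm $\|V_n-\pi_mV_n\|$ is measurable, and (a) follows from (5). If $H$ is bounded and Lipschitz, then $H(\pi_mV_n)$ is a bounded continuous function of finitely many values of $V_n$. It is thus measurable, and the central limit theorem and dominated convergence give

$$\lim_m\,\lim_n E\,H(\pi_mV_n)=\lim_m E\,H(Z_m)=E\,H(Z)=\int H\,d\alpha.$$

This is (b), and Theorem 1 is proved.

*Note.* The same proof applies to ordinary empirical distribution functions, that is, with $B_t$ replaced throughout by $\{x:x_j<t_j,\ j=1,\dots,k\}$. Each coordinate then contributes one linearly ordered class instead of two, and the factor $4^k$ in (2) becomes $2^k$.

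## REFERENCES

1. P. J. BICKEL AND M. J. WICHURA, *Convergence criteria for multiparameter stochastic processes and some applications*, Ann. Math. Statist., vol. 42 (1971), pp. 1656–1670.
2. P. BILLINGSLEY, *Convergence of probability measures*, New York, Wiley, 1968.
3. H. DEHLING, O. DURIEU AND D. VOLNÝ, *New techniques for empirical processes of dependent data*, Stochastic Process. Appl., vol. 119 (2009), pp. 3699–3718.
4. M. D. DONSKER, *Justification and extension of Doob's heuristic approach to the Kolmogorov-Smirnov theorems*, Ann. Math. Statist., vol. 23 (1952), pp. 277–281.
5. R. M. DUDLEY, *Weak convergence of probabilities on nonseparable metric spaces and empirical measures on Euclidean spaces*, Illinois J. Math., vol. 10 (1966), pp. 109–126.
6. ———, *Central limit theorems for empirical measures*, Ann. Probab., vol. 6 (1978), pp. 899–929.
7. J. H. J. EINMAHL, *Multivariate empirical processes*, CWI Tract 32, Amsterdam, Centrum voor Wiskunde en Informatica, 1987.
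8. M. LEDOUX AND M. TALAGRAND, *Probability in Banach spaces*, Berlin, Springer, 1991.
9. J.-F. MARCKERT, *One more approach to the convergence of the empirical process to the Brownian bridge*, Electron. J. Statist., vol. 2 (2008), pp. 118–126.
10. G. NEUHAUS, *On weak convergence of stochastic processes with multidimensional time parameter*, Ann. Math. Statist., vol. 42 (1971), pp. 1285–1295.
11. D. POLLARD, *Convergence of stochastic processes*, New York, Springer, 1984.
12. J. SEGERS, *Asymptotics of empirical copula processes under non-restrictive smoothness assumptions*, Bernoulli, vol. 18 (2012), pp. 764–782.
13. A. W. VAN DER VAART AND J. A. WELLNER, *Weak convergence and empirical processes*, New York, Springer, 1996.
14. M. J. WICHURA, *Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters*, Ann. Math. Statist., vol. 40 (1969), pp. 681–687.
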